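# Computational Limits of Lifelong Learning of Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner receives $m$ classification tasks on $\mathbb R^d$, all of them halfspaces in the same $k$ unknown linear features. For well-spread inputs, Cao, Liu and Vempala efficiently reach error $\epsilon$ on every task with $\tilde O(dk^{1.5}/\epsilon+km/\epsilon)$ examples. Under cryptographic assumptions, we prove that no guarantee of this shape is possible in polynomial time once the condition on the inputs is dropped.

If continuous LWE requires exponential time, then every polynomial-time learner needs $d^{\Omega(1)}/\epsilon$ examples *per task* for some constant $k$. This holds with noiseless labels, one input distribution for all tasks, and $m$ an arbitrarily large polynomial in $d$. With unlimited computation, $\tilde O(k/\epsilon)$ examples per task suffice on the same instances.

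Subexponential hardness of LWE or LPN gives a per-task bound of $2^{\log^{1-\nu}d}$ with $k\le\log^\nu d$, for every $\nu\in(0,1)$. Under LPN this holds even if each task has Gaussian inputs with its own known covariance. All the lower bounds apply to improper, offline learners. We complement them with a distribution-free algorithm whose cost per task depends on the margin in feature space.

## 1 Introduction

A shared representation promises that the dimension of the input is paid for only once. After the features have been found, a new task should cost about as many examples as there are features. Sample-complexity theory confirms this for all input distributions [Bax00, ABB+24], but through empirical risk minimization over representations, a nonconvex problem.

Efficient algorithms need more. Balcan, Blum and Vempala [BBV15] learn a stream of halfspaces from a common $k$-dimensional subspace when the inputs are isotropic and log-concave. They ask whether such results extend to distributions for which error is not tied to angle. Cao, Liu and Vempala [CLV22] improve the sample complexity, keeping only this relation between error and angle as their assumption.

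There is reason to expect that the assumption can be removed. A single halfspace is learnable under every distribution by linear programming, and the span of known vectors is easy to compute. We study three questions.

> - Can the guarantee of [CLV22] be achieved in polynomial time on arbitrary distributions?
> - Is it enough for each task to have a nice distribution of its own, such as a Gaussian?
> - What determines the cost of a task for an efficient learner?

Under cryptographic assumptions, the first two answers are negative. We construct tasks that are each easy to learn and that share a few linear features exactly, yet an efficient learner keeps paying for the input dimension on task after task. For the third question, we show that a polynomial dependence on the inverse margin in feature space is sufficient and, in the worst case, necessary.

### 1.1 Problem Settings

An instance consists of a feature matrix $W\in\mathbb R^{k\times d}$, heads $c_1,\dots,c_m\in\mathbb R^k$ and distributions $D_1,\dots,D_m$. An example of task $i$ is a point $x\sim D_i$ with the label $\operatorname{sign}\langle c_i,Wx\rangle$. The distributions coincide in [CLV22] and may differ in [BBV15]. We are concerned with removing the following condition.

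**Assumption 1 (well-spread data [CLV22]).** There are constants $C_1,C_2>0$ such that all unit vectors $u,v$, at angle $\theta(u,v)$, satisfy
$$C_1\,\theta(u,v)\le \Pr_{x\sim D}\big[\operatorname{sign}\langle u,x\rangle\ne\operatorname{sign}\langle v,x\rangle\big]\le C_2\,\theta(u,v).$$

A *lifelong learner* sees the tasks in order and outputs a hypothesis for each before moving on. With probability $1-\delta$, every hypothesis must have error at most $\epsilon$. Our upper bounds are in this model.

Our lower bounds give the learner more freedom. It is told $D_1,\dots,D_m$, may request examples of any task at any time, and may output arbitrary hypotheses at the end. It *solves an instance with $T$ examples* if, with probability at least $2/3$, it draws at most $T$ examples and its average error over the tasks is at most $\epsilon$.

The learner *has exponent $t$* if it and its hypotheses run in time $O((dm/\epsilon)^t)$. All numbers describing our hard instances have $\operatorname{polylog}d$ bits. Gaussian examples are supplied to polynomially many bits.

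**Hard problems.** In each problem below, an algorithm draws independent samples $(a,b)$. In the *planted* case they are generated as shown, from one uniformly random secret $s$. In the *null* case $b$ is uniform and independent of $a$.

- **CLWE** [BRST21]. The secret lies on the sphere of radius $\sqrt N$ in $\mathbb R^N$, $a\sim\mathcal N(0,I_N)$, and $b=\langle a,s\rangle+e \bmod 1$ with $e\sim\mathcal N(0,N^{-2})$.
- **LWE** [Reg09]. For a prime $q\in[N^2,2N^2]$, both $s$ and $a$ are uniform in $\mathbb Z_q^N$, and $b=\langle a,s\rangle+e\bmod q$. Here $e$ is a rounded Gaussian of standard deviation $q/N$.
- **LPN.** Both $s$ and $a$ are uniform in $\{0,1\}^N$, and $b=(-1)^{\langle a,s\rangle}\xi$, where $\xi\in\{\pm1\}$ equals $-1$ with probability $1/8$.

A problem is *$\tau(N)$-hard* if no randomized algorithm running in time $\tau(N)$ distinguishes the two cases with advantage $1/3$ for all large $N$. It is *exponentially hard* if it is $2^{\kappa N}$-hard for some $\kappa>0$. It is *subexponentially hard* if it is $2^{N^\alpha}$-hard for every $\alpha<1$.

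The first two problems have quantum reductions from worst-case lattice problems [BRST21, Reg09]. The fastest attacks we know take time $2^{\Theta(N)}$ for these two, and $2^{\Theta(N/\log N)}$ for LPN [BKW03].

### 1.2 Main Results

We begin with two benchmarks. An instance has *feature margin* $\gamma$ if
$$|\langle c_i,Wx\rangle|\ \ge\ \gamma\,\|c_i\|\,\|Wx'\|\ >0\qquad\text{for all } i \text{ and all } x,x'\in\operatorname{supp}D_i .$$
The margin in the input space may be exponentially smaller than $\gamma$.

> **Theorem 1 (Upper Bounds).** Let $W$ and the heads have $L$-bit integer entries, and let the distributions be arbitrary.
>
> (i) A lifelong learner with unlimited time needs only $\tilde O(k(d+m)L/\epsilon)$ examples.
>
> (ii) Suppose the examples have $L$-bit integer coordinates and the feature margin is $\gamma$. Then a lifelong learner running in time $\operatorname{poly}(d,m,L,1/\gamma,1/\epsilon,\log(1/\delta))$ needs only $\tilde O\big((d^4L+m)/(\gamma^2\epsilon)\big)$ examples.

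Our main theorem says that efficient learners cannot approach (i). We consider two settings:

- **(a)** all tasks have the same distribution, and $\epsilon=1/(4m)$;
- **(b)** the distributions may differ, and $\epsilon=1/4$.

> **Theorem 2 (Lower Bound).** Suppose CLWE is exponentially hard. For every integer $t\ge1$ there are constants $k$ and $c>0$ for which the following holds in both settings. For every learner with exponent $t$ and infinitely many $d$, some instance with $k$ features and $m=d^t$ tasks is not solved with
> $$m\,d^{\,c}/\epsilon$$
> examples. The instance can be taken to have feature margin $d^{-O_t(1)}$.

Since $t$ is arbitrary, no polynomial-time learner has sample complexity
$$\tilde O\!\left(F(k)\cdot\frac{\operatorname{poly}(d)+m\,d^{\,o(1)}}{\epsilon}\right)$$
for any function $F$. This remains true if its running time may also contain the factor $F(k)$. By setting (a), the conclusion holds in the model of [CLV22] with only Assumption 1 removed. By setting (b), in the distribution-free version of [BBV15] no other dependence on $\epsilon$ helps.

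More conservative assumptions give a slightly smaller gap.

> **Theorem 3 (Lower Bound from LWE or LPN).** Suppose LWE or LPN is subexponentially hard. Fix $\nu\in(0,1)$ and an integer $t\ge1$. In both settings, for every learner with exponent $t$ and infinitely many $d$, some instance with $k\le\log^\nu d$ features and $m=d^t$ tasks is not solved with $m\,2^{\log^{1-\nu}d}/\epsilon$ examples.

These instances have discrete distributions. The last theorem shows that this is not essential.

> **Theorem 4 (Gaussian Inputs).** Suppose LPN is subexponentially hard. Fix $\nu\in(0,1)$, an integer $t\ge1$, and $\epsilon=1/20$. For every learner with exponent $t$ and infinitely many $d$, some instance with $k\le\log^\nu d$ features, $m=d^t$ tasks and distributions $D_i=\mathcal N(0,\Sigma_i)$, $\Sigma_i\succ0$, is not solved with $m\,2^{\log^{1-\nu}d}$ examples.

**Sample complexity.** All the hard instances satisfy Theorem 1(i) with $L=\operatorname{polylog}d$, so $\tilde O(k/\epsilon)$ examples per task suffice statistically. Each task can also be learned efficiently on its own from $\tilde O(d/\epsilon)$ examples. The computational difficulty lies entirely in the transfer between tasks.

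**Distributional assumptions.** In Theorem 4, every task satisfies Assumption 1 after a known linear change of variables. The earlier algorithms therefore depend in an essential way on one change of variables working for all tasks.

**Margin.** The per-task bound of Theorem 2 is $\gamma^{-\Omega(1)}/\epsilon$. Hence the factor $\gamma^{-2}$ in Theorem 1(ii) cannot be replaced by $F(k)\gamma^{-o(1)}$.

**Proof techniques.** We store label noise in the heads. Take one halfspace with rare mislabeled examples, and split its examples into blocks that each contain only a few errors. A low-degree polynomial in the position within a block can flip exactly those errors. Its coefficients form the head of a noiseless task. A learner that transfers between these tasks would learn the noisy halfspace.

### 1.3 Related work

Table 1 compares the bounds. For offline multitask learning with $m>k$, Aliakbarpour et al. [ABB+24] show that the joint class of $m$ halfspaces on $k$ linear features has VC dimension $\Theta(k(d+m))$. Wang, Zhang and Vinayak [WZV25] treat lifelong learning of general representation classes, using multitask empirical risk minimization as a subroutine. Hardness of that subroutine would not exclude improper methods such as convex relaxations. Our bounds exclude them.

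| Result | Inputs | Time | Total examples |
|---|---|---|---|
| [BBV15] | isotropic log-concave | polynomial | $\tilde O(dk^2/\epsilon^2+km/\epsilon)$ |
| [CLV22] | Assumption 1 | polynomial | $\tilde O(dk^{1.5}/\epsilon+km/\epsilon)$ |
| Theorem 1(i) | arbitrary | unlimited | $\tilde O(k(d+m)L/\epsilon)$ |
| Theorem 1(ii) | feature margin $\gamma$ | polynomial, also in $1/\gamma$ | $\tilde O((d^4L+m)/(\gamma^2\epsilon))$ |
| Theorem 2 | arbitrary, $k$ constant | polynomial | more than $m\,d^{c}/\epsilon$ |
| Theorem 4 | Gaussian, $k\le\log^\nu d$ | polynomial | more than $m\,2^{\log^{1-\nu}d}$ |

*Table 1: Bounds for halfspaces with shared linear features.*

The closest hardness result we know is due to Bairaktari et al. [BBT+22], where the representation is a subset of the coordinates. They obtain a computational separation for a specially constructed concept class, assuming that some class is not attribute-efficiently learnable. They also give an efficient multitask algorithm for halfspaces with a margin. We are not aware of an earlier lower bound of our kind for halfspaces in a shared subspace. For a single task, tradeoffs between time and examples appear in [DGR99, Ser00, DLS13].

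Several ingredients come from earlier work.

- Agnostic learning of halfspaces is hard even with very little noise [Dan16, DKMR22, Tie23]. Lemma 5 is the polynomial threshold construction of [DKMR22, Tie23], which we reprove with the parameters we need.
- Interpolating parity on the middle layers of the cube is used in [AW15, Dan16].
- Repairing sparse decryption errors with a low-rank correction is an idea of Jain, Lin and Sahai [JLS21].
- Theorem 1(i) is a routine use of the halving algorithm [Lit88]. Theorem 1(ii) combines the perceptron with learning by cutting planes [MT94]. Related margin bounds for matrix completion appear in [HPP16].

The new steps are the reductions from one noisy halfspace to many noiseless tasks (Lemmas 2 and 4), and the exact encoding that permits Gaussian inputs (Lemma 6 and Section 5).

**Notation.** We write $[m]=\{1,\dots,m\}$, $\log$ for the base-2 logarithm and $\ln$ for the natural one. An $L$-bit integer has absolute value below $2^L$. The symbol $\tilde O$ hides factors polylogarithmic in all parameters. Matrices carry the Frobenius inner product.

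## 2 Algorithms

Both algorithms are deterministic online predictors. They change their prediction rule only after a mistake or at the start of a task. If such a predictor makes at most $K$ mistakes in total, we turn it into a lifelong learner in the usual way. On each task, feed it examples until it is correct $\lceil\epsilon^{-1}\ln((K+m)/\delta)\rceil$ times in a row, and output its current rule.

### 2.1 Lifelong Learning by Halving

Keep all tuples $(W,c_1,\dots,c_m)$ with $L$-bit integer entries that are consistent with the examples on which a mistake was made. Predict by majority vote.

### 2.2 A Perceptron with Representation Refinement

The representation is a matrix $G$ that stands in for $W^\top W$. A long run of mistakes within one task refutes $G$ and triggers a refinement.

> **Algorithm 1.** Let $M=\lfloor\gamma^{-2}\rfloor+1$. Maintain an ellipsoid in $\mathbb R^{d\times d}$ with center $G$, starting from the ball of radius $kd4^L+1$ about $0$. Begin each task with an empty list $S$.
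>
> 1. On input $x$, predict the sign of $\sum_{(x',y')\in S}y'\,x'^\top Gx$.
> 2. After a mistake, append the labeled example to $S$.
> 3. When $S=((x_1,y_1),\dots,(x_M,y_M))$ is full, set $Z=\sum_{j<l}y_jy_l\,x_jx_l^\top$. Perform one step of the ellipsoid method, keeping the half $\{G':\langle G'-G,Z\rangle\ge0\}$. Then empty $S$.

No examples are carried from one task to the next.

## 3 Theoretical Guarantees

**Lemma 1.** The conversion in Section 2 draws at most $(K+m)\lceil\epsilon^{-1}\ln((K+m)/\delta)\rceil$ examples. With probability $1-\delta$, all its outputs have error at most $\epsilon$.

*Proof.* At most $K+m$ rules are tested. A rule with error above $\epsilon$ passes its test with probability at most $\delta/(K+m)$. ∎

*Proof of Theorem 1.* For (i), there are at most $2^{(L+1)k(d+m)}$ tuples, and each mistake removes at least half of those remaining. Apply Lemma 1.

For (ii), consider one refinement and put $G^*=W^\top W$. Each $x_l$ in the list was a mistake, so $y_l\sum_{j<l}y_jx_j^\top Gx_l\le0$. Summing over $l$ gives $\langle G,Z\rangle\le0$.

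Let $\rho=\max_l\|Wx_l\|>0$. Projecting onto the head of the current task shows that $\|\sum_ly_lWx_l\|\ge M\gamma\rho$. Therefore
$$2\langle G^*,Z\rangle=\Big\|\sum_ly_lWx_l\Big\|^2-\sum_l\|Wx_l\|^2\ge(M^2\gamma^2-M)\rho^2>0 .$$
By integrality, $\langle G^*,Z\rangle\ge1$. Since $\|Z\|\le M^2d4^L$, every cut preserves the ball of radius $(M^2d4^L)^{-1}$ about $G^*$. This ball lies in the initial ellipsoid.

The volume bound for the ellipsoid method in dimension $d^2$ now limits the number of refinements to $O(d^4(L+\log(d/\gamma)))$. There are at most $M$ mistakes per refinement, and fewer than $M$ further mistakes per task. Lemma 1 completes the proof. ∎

## 4 A Lower Bound for Efficient Lifelong Learning Algorithms

**Proof idea and plan.** We first turn samples of a hard problem into examples of a halfspace with rare errors. We then divide the examples into $m$ blocks of size $n$, one block per task.

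In the planted case, Lemma 2 makes all the tasks exactly realizable with a few shared features. In the null case the labels are random, and Lemma 3 shows that a learner must read a constant fraction of them. A learner that uses far fewer than $n$ labels per block therefore distinguishes the two cases (Lemma 4). Lemmas 5 and 6 supply the examples.

### 4.1 From Label Noise to Task Heads

A *$(d_0,\eta)$-source* for a hard problem converts fresh samples into a pair $(x,y)\in\mathbb Z^{d_0}\times\{\pm1\}$ in time $\operatorname{poly}(d_0,N)$. The entries of $x$ have $\operatorname{poly}(N)$ bits, and the following hold.

- In the null case, $y$ is uniform and independent of $x$.
- In the planted case, for every secret there is an integer vector $w$, with $\operatorname{poly}(N)$-bit entries, such that $\langle w,x\rangle$ is never zero and $\Pr[\operatorname{sign}\langle w,x\rangle\ne y]\le\eta$.

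**Lemma 2 (Noise as a Head).** Let $r\ge1$, and let $(x_{ij},y_{ij})$, for $i\in[m]$ and $j\in[n]$, be labeled integer vectors. Let $w$ be an integer vector with all $z_{ij}=\langle w,x_{ij}\rangle$ nonzero. Suppose each set $E_i=\{j:\operatorname{sign}z_{ij}\ne y_{ij}\}$ has size at most $r$. Define
$$X_{ij}=(x_{ij},\ jx_{ij},\ \dots,\ j^{2r}x_{ij},\ 1,\ i,\ i^2).$$
Then there are $k=2r+4$ linear features and heads $c_1,\dots,c_m$, all integral, such that
$$\operatorname{sign}\langle c_i,WX_{i'j}\rangle=\begin{cases}y_{ij}&\text{if } i'=i,\\ +1&\text{if } i'\ne i.\end{cases}$$
The feature margin on these points is at least $(2mn)^{-O(r)}\min|z_{ij}|/\max|z_{ij}|$.

*Proof.* Put $A=\max|z_{ij}|$. Let $W$ apply $w$ to each of the first $2r+1$ blocks and multiply the last three coordinates by $A$. Then
$$WX_{ij}=(z_{ij},\ jz_{ij},\ \dots,\ j^{2r}z_{ij},\ A,\ Ai,\ Ai^2).$$
Consider the polynomial
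$$\pi_i(j)=\prod_{l\in E_i}\big(2(j-l)^2-1\big).$$
It has degree at most $2r$. On $[n]$ it is negative exactly on $E_i$, and $1\le|\pi_i(j)|\le(2n^2)^r$. Expanding in powers of $j$ and $i'$ gives an integer head $c_i$ with
$$\langle c_i,WX_{i'j}\rangle=\pi_i(j)\,z_{i'j}+2(2n^2)^rA\,(i'-i)^2 .$$
For $i'=i$, this has sign $y_{ij}$ and magnitude at least $|z_{ij}|$. For $i'\ne i$, it is at least $A$. Finally, $\|c_i\|$ and $\|WX_{i'j}\|/A$ are both at most $(2mn)^{O(r)}$. ∎

The points $X_{ij}$ can be computed without knowing $w$ or the sets $E_i$. Only the features and heads depend on them.

**Lemma 3.** Let $Y$ be uniform in $\{\pm1\}^{mn}$. Suppose a procedure, whose coins and other inputs are independent of $Y$, adaptively asks for at most $mn/10$ one-bit functions of $Y$ and outputs a string $\hat Y$. Then $\hat Y$ is within Hamming distance $mn/4$ of $Y$ with probability at most $2^{-mn/12}$.

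*Proof.* Fix the coins and the other inputs. There are then at most $2^{mn/10}$ possible outputs. A Hamming ball of radius $mn/4$ contains at most $2^{0.812mn}$ strings, and $1-0.1-0.812>1/12$. ∎

**Lemma 4 (Reduction).** Suppose a hard problem has a $(d_0,\eta)$-source. Let $m=d^t$, and assume
$$d\ge\max\{(2r+1)d_0+3,\ n,\ N,\ 100\},\qquad m(n\eta)^r\le 1/100 .$$
Suppose that, in setting (a) or (b), a learner with exponent $t$ solves the instances with $m$ tasks, dimension $d$ and $2r+4$ features using $T=mn/(400\epsilon)$ examples. Then the planted and null cases can be distinguished with advantage $1/2$ in time $d^{O(t^2)}$.

*Proof.* Draw $mn$ pairs $(x_{ij},y_{ij})$ from the source. Form the points $X_{ij}$ and pad them with zeros to dimension $d$. In setting (a), let every $D_i$ be uniform over all $mn$ points. In setting (b), let $D_i$ be uniform over block $i$, namely $X_{i1},\dots,X_{in}$.

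Run the learner. When it requests an example of task $i$, draw a point $X_{i'j}$ from $D_i$. If $i'=i$, look up $y_{ij}$ and use it as the label. Otherwise use the label $+1$. Reject if the learner or a hypothesis exceeds its time bound, if more than $T$ examples are requested, or if more than $mn/10$ lookups are needed. Accept if the final hypotheses satisfy $h_i(X_{ij})=y_{ij}$ for at least $3mn/4$ pairs $(i,j)$. The total time is $d^{O(t^2)}$.

*Planted case.* Given the secret, the pairs are independent, so
$$\Pr[|E_i|>r]\le\binom nr\eta^r\le(n\eta)^r .$$
With probability at least $0.99$, Lemma 2 therefore applies. The learner then receives exactly the examples of a valid instance, and succeeds with probability at least $2/3$.

In either setting, a request causes a lookup with probability $4\epsilon$, independently of the past. The expected number of lookups is at most $4\epsilon T=mn/100$. By Markov's inequality, the lookup limit is exceeded with probability at most $1/10$.

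In either setting, average error at most $\epsilon$ implies $h_i(X_{ij})\ne y_{ij}$ for at most $mn/4$ pairs. So we accept with probability at least $0.99\,(2/3-1/10)>0.56$.

*Null case.* The string $Y=(y_{ij})$ is uniform and independent of all the points. Apply Lemma 3 with $\hat Y_{ij}=h_i(X_{ij})$. We accept with probability at most $2^{-mn/12}<0.01$. ∎

### 4.2 Halfspaces with Rare Errors

In this subsection $N$ is large and $\log^2N\le\ell\le N/100$.

**Lemma 5 (Lattice Sources).** CLWE and LWE have $(d_0,e^{-\ell})$-sources with
$$d_0=\binom{N'+1+4R}{4R},\qquad R=\lceil2\sqrt{N\ell}\,\rceil ,$$
where $N'=N$ for CLWE and $N'=Nq$ for LWE.

*Proof.* We first write both problems in terms of a real linear form $z=\langle\phi(a),v\rangle$. Here $\phi(a)\in\mathbb Q^{N'}$ is public, and $v$ depends only on the secret.

For CLWE, obtain $\phi(a)$ by clipping the coordinates of $a$ to $[-N,N]$ and rounding them to multiples of $N^{-3}$. Obtain $v$ by rounding $s$ in the same way. Unless clipping occurs, $|z-\langle a,s\rangle|\le2/N$.

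For LWE, divide $b$ by $q$. Let $\phi(a)$ list the indicators $\mathbf 1[a_l=\alpha]$ for $l\in[N]$ and $\alpha\in\mathbb Z_q$. Let $v_{l,\alpha}$ be the representative of $\alpha s_l/q \bmod 1$ in $(-\frac12,\frac12)$. Then $z\equiv\langle a,s\rangle/q \pmod 1$, and $z$ is a sum of $N$ independent symmetric variables bounded by $\frac12$.

Gaussian tails and Hoeffding's inequality give two facts in both planted cases.

1. Except with probability $e^{-N}$, the number $b-z$ is within $1/10$ of an integer.
2. For every $\lambda>0$, we have $\Pr[|z|>\lambda+1]\le2e^{-\lambda^2/(2N)}+e^{-N}$.

Choose $y$ uniformly. Let $b'\in[0,1)$ equal $b$ if $y=1$, and $b+\frac12 \bmod 1$ if $y=-1$. For LWE, use $\frac{q-1}{2q}$ in place of $\frac12$. For CLWE, round $b'$ down to a multiple of $N^{-3}$. In the null case, $(b',\phi(a))$ is independent of $y$.

In the planted case, put $u=b'-z$. Outside the exceptional event in fact 1, $u$ is within $1/8$ of $\mathbb Z$ if $y=1$, and within $1/8$ of $\mathbb Z+\frac12$ if $y=-1$. Thus $y=\operatorname{sign}\cos 2\pi u$. The polynomial
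$$P(u)=\prod_{l=1}^{2R}\big((2l-1)^2-16u^2\big)$$
has the same sign as $\cos2\pi u$ on $[-R,R]$. Using fact 2 with $\lambda=R-2$,
$$\Pr[\,yP(u)\le0\,]\le2e^{-(R-2)^2/(2N)}+2e^{-N}\le e^{-\ell}.$$

Scale $(b',\phi(a))$ by $N^3$ or by $q$ to make it integral, and let $x$ list its monomials of degree at most $4R$. Then $P(u)$ is a rational linear form in $x$. Let $K$ be a common denominator of its coefficients, and define $w$ by $\langle w,x\rangle=2KP(u)+1$. This integer is odd, and it has the sign of $P(u)$ whenever $P(u)\ne0$. All the numbers involved have $\operatorname{poly}(N)$ bits. ∎

LPN gives a source with a stronger property, which Section 5 will use. One linear form recovers the label exactly, and a second flags the examples on which recovery may fail.

**Lemma 6 (Flagged Source).** LPN has a $(d_0,2e^{-\ell})$-source with $\log d_0=O(\sqrt{N\ell}\log N)$. Moreover, for every secret there are rational linear forms $p$ and $f$ such that, in the planted case,
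$$\Pr[f(x)\ne0]\le e^{-\ell},\qquad \Pr[f(x)=0\text{ and }p(x)\ne y]\le2^{-N}.$$
Their coefficients have $\operatorname{poly}(N)$-bit numerators and a common $\operatorname{poly}(N)$-bit denominator.

*Proof.* Let $B$ be the least odd integer that is at least $8\ell$, and let $R=\lceil\sqrt{NB}\rceil$. Choose $y$ uniformly and draw $N$ groups of $B$ samples each. For a group $(a_l,b_l)_{l\in[B]}$ and a nonempty set $I\subseteq[B]$, put
$$a_I=\bigoplus_{l\in I}a_l,\qquad b_I=\prod_{l\in I}(y\,b_l).$$
For every group and every $I$, let $\phi$ list the monomials of degree at most $2R+1$ in $a_I$, both alone and multiplied by $b_I$. In particular, $\phi$ contains the constant $1$.

Output $x=\phi\otimes\phi$ with the label $y$. The dimension is at most $\big(2N2^B(N+1)^{2R+1}\big)^2$, as claimed. In the null case the signs $yb_l$ are uniform and independent of $y$, so $x$ is independent of $y$.

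In the planted case, let $S_I=\langle a_I,s\rangle$, computed over the integers. Then $b_I(-1)^{S_I}=\prod_{l\in I}y\xi_l$. The Fourier expansion of majority, which has no constant term, gives
$$\operatorname{Maj}(y\xi_1,\dots,y\xi_B)=\sum_{I\ne\emptyset}\widehat{\operatorname{Maj}}(I)\,b_I\,(-1)^{S_I}.$$

Let $J$ be the set of integers within $R$ of $\|s\|_1/2$. Let $P$ be the polynomial of degree less than $|J|$ that equals $(-1)^u$ on $J$, and let $Q(u)=\prod_{u'\in J}(u-u')$. For the $g$-th group define
$$p_g=\sum_{I\ne\emptyset}\widehat{\operatorname{Maj}}(I)\,b_I\,P(S_I).$$
Each $p_g$ and each $Q(S_I)$ is linear in $\phi$. Hence
$$p=p_1\qquad\text{and}\qquad f=\sum_{\text{groups}}\ \sum_{I\neq\emptyset}Q(S_I)^2+\sum_{g=1}^N(p_g-p_1)^2$$
are linear in $x$. Their coefficients have the stated size, with common denominator $(2^B(2R)!)^2$.

We have $f=0$ exactly when all the $S_I$ lie in $J$ and all $N$ group majorities agree. Each $a_I$ is uniform, so $\Pr[S_I\notin J]\le2e^{-2B}$ by Hoeffding's inequality. A group's majority differs from $y$ with probability at most $e^{-2B(3/8)^2}\le e^{-2\ell}$. Therefore
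$$\Pr[f\ne0]\le2N2^Be^{-2B}+Ne^{-2\ell}\le e^{-\ell}.$$
If $f=0$ and $p\ne y$, then all $N$ independent majorities are wrong. This has probability at most $2^{-N}$.

Finally, define $w$ by $\langle w,x\rangle=2Kp(x)+1$, where $K$ is the common denominator. Its error is at most $e^{-\ell}+2^{-N}\le2e^{-\ell}$. ∎

### 4.3 Proofs of the Lower Bounds

*Proof of Theorem 2.* Let CLWE be $2^{\kappa N}$-hard, where we may take $\kappa\le1/2$. Set $d=2^{\lceil\beta N\rceil}$. Choose the constant $\beta>0$ so small that both $d^{t+1}$ and the running time in Lemma 4 are at most $2^{\kappa N}$ for large $N$. Then choose $\mu\in(0,\frac1{10}]$ with $9\mu\log(1/\mu)<\beta$.

Apply Lemma 5 with $\ell=\mu^2N$. For large $N$ we have $4R\le9\mu N$, and so
$$d_0\le\Big(\frac{2eN}{9\mu N}\Big)^{9\mu N}\le2^{9\mu\log(1/\mu)N}=o(d).$$
Take
$$n=\lfloor e^{\ell/2}\rfloor,\qquad r=\lceil4t\beta/\mu^2\rceil,\qquad k=2r+4,\qquad c=\mu^2/(2\beta).$$
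Here $r$, $k$ and $c$ are constants. We have $n\le d$ and
$$m(ne^{-\ell})^r\le d^te^{-2t\beta N}=o(1),$$
so Lemma 4 applies. Also $d^c=O(2^{\ell/2})=o(n)$. A learner that used $md^c/\epsilon$ examples for all large $d$ would therefore contradict the hardness of CLWE.

It remains to bound the margin. Since $mn\le2^{N/2}$, facts 1 and 2 in the proof of Lemma 5 show the following. With probability $1-o(1)$, all $mn$ values of $u$ satisfy $|u|\le2N$ and are at distance at least $1/8$ from every root of $P$.

The roots are spaced $1/2$ apart. So the $l$-th nearest root to such a $u$ is at distance between $l/12$ and $3N$. The ratio of any two of the values $|P(u)|$ is thus at most
$$\frac{(36N)^{4R}}{(4R)!}\le e^{36N}=d^{O_t(1)}.$$
Replacing $P$ by $2KP+1$ changes this ratio by a factor of at most $3$. Lemma 2 then gives feature margin $d^{-O_t(1)}$. Restricting the learner's guarantee to such instances lowers the advantage in Lemma 4 by only $o(1)$. ∎

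*Proof of Theorem 3.* Use Lemma 5 for LWE and Lemma 6 for LPN, with
$$\ell=N^{1-\nu},\qquad d=2^{\lceil N^{1-\nu/3}\rceil},\qquad n=\lfloor e^{\ell/2}/2\rfloor,\qquad r=\lceil4t\ln d/\ell\rceil. \tag{1}$$
In both cases $\eta\le2e^{-\ell}$ and $\log d_0=O(N^{1-\nu/2}\log N)=o(\log d)$. Moreover, $n\le d$ and
$$m(n\eta)^r\le d^te^{-\ell r/2}\le d^{-t}.$$
So Lemma 4 applies for large $N$.

The number of features is $2r+4=O(N^{2\nu/3})=o(\log^\nu d)$. Since $\log^{1-\nu}d=o(\ell)$, we also have $2^{\log^{1-\nu}d}\le n/400$. A learner that violated the theorem would give a distinguisher running in time $d^{O(t^2)}\le2^{N^{1-\nu/4}}$, contrary to the assumption. ∎

## 5 A Lower Bound for Gaussian Inputs

**Proof idea.** A Gaussian example will be a random linear combination of the points in a block. To label it, the reduction must know the *values* of the target at those points, whereas Lemma 2 controls only their signs. We use the flag of Lemma 6 to correct the values. The flag vanishes at all but a few points of a block, so a short head can repair those points without disturbing the rest.

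*Proof of Theorem 4.* Use the parameters in (1), and draw pairs $(x_{ij},y_{ij})$ from the source of Lemma 6. Write $y_i=(y_{i1},\dots,y_{in})$. Put
$$X_{ij}=(x_{ij},\ jx_{ij},\ \dots,\ j^{r-1}x_{ij}),$$
padded with zeros to dimension $d$. For a number $\tau>0$ fixed below, let $D_i$ be the distribution of
$$X=\sum_{j=1}^ng_jX_{ij}+\tau g',\qquad g\sim\mathcal N(0,I_n),\quad g'\sim\mathcal N(0,I_d).$$
This is a centered Gaussian with known covariance $\Sigma_i=\sum_jX_{ij}X_{ij}^\top+\tau^2I\succ0$.

Suppose a learner violates the theorem. For large $N$, its budget is then at most $mn/10$ examples. Run it, and answer each request for task $i$ with a fresh $X$ and the simulated label $\operatorname{sign}\langle g,y_i\rangle$. Reject if a time bound or the example budget is exceeded.

For the output hypotheses $h=(h_i)$ and any sign array $Y'=(y'_i)$, define
$$\operatorname{err}(h,Y')=\frac1m\sum_{i=1}^m\Pr_{g,g'}\big[h_i(X)\ne\operatorname{sign}\langle g,y_i'\rangle\big].$$
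Let $Y=(y_i)$. Using fresh draws, estimate $\operatorname{err}(h,Y)$ to within $0.005$ with probability $0.99$. Accept if the estimate is at most $0.06$. The running time is $d^{O(t^2)}$.

*Planted case.* By Lemma 6, except with probability $d^{-t}+mn2^{-N}=o(1)$, both of the following hold:

- every block has at most $r$ points with $f(x_{ij})\ne0$;
- $p(x_{ij})=y_{ij}$ at every other point.

Assume this. Define $k=r+1\le\log^\nu d$ linear features by
$$WX_{ij}=\big(p(x_{ij}),\ f(x_{ij}),\ jf(x_{ij}),\ \dots,\ j^{r-1}f(x_{ij})\big).$$
By Lagrange interpolation, there is a polynomial $\pi_i$ of degree less than $r$ with
$$\pi_i(j)=\frac{y_{ij}-p(x_{ij})}{f(x_{ij})}\qquad\text{whenever } f(x_{ij})\ne0 .$$
Let $c_i$ consist of $1$ followed by the coefficients of $\pi_i$. Then, for every $j\in[n]$,
$$\langle c_i,WX_{ij}\rangle=p(x_{ij})+\pi_i(j)f(x_{ij})=y_{ij}.$$

Since $r$, $\log n$ and $\log d$ are at most $N$, the entries of $W$ and $c_i$ have $\operatorname{poly}(N)$ bits, even after clearing denominators. Thus $\|W^\top c_i\|\le2^{N^C}$ for an absolute constant $C$. Fix $\tau=2^{-N^C-N}$.

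The true label of $X$ is the sign of
$$\langle c_i,WX\rangle=\langle g,y_i\rangle+\tau\langle W^\top c_i,g'\rangle .$$
The two terms are independent centered Gaussians. The first has standard deviation $\sqrt n$, and the second has standard deviation at most $2^{-N}$. So the true and simulated labels differ with probability at most $2^{-N}$.

With probability $1-o(1)$, all the labels given to the learner are therefore those of a valid instance. When the learner succeeds, $\operatorname{err}(h,Y)\le0.05+2^{-N}$. We accept with probability at least $2/3-0.01-o(1)$.

*Null case.* Now $Y$ is uniform and independent of the points $X_{ij}$. Each example reveals one bit about $Y$, because $X$ does not depend on $Y$. For the analysis, let $\hat Y$ be the lexicographically first array with $\operatorname{err}(h,\hat Y)\le0.07$, or a fixed array if there is none.

Suppose $\operatorname{err}(h,Y)\le0.07$. Two homogeneous halfspaces at angle $\theta$ disagree on a standard Gaussian with probability $\theta/\pi$. By the triangle inequality, the average of $\theta(y_i,\hat y_i)$ over $i$ is at most $0.14\pi$.

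Sign vectors at angle $\theta$ differ in a fraction $\sin^2(\theta/2)\le\theta/2$ of their coordinates. Hence $Y$ and $\hat Y$ differ in at most a fraction $0.07\pi<1/4$ of their coordinates. By Lemma 3, this has probability at most $2^{-mn/12}$. We accept with probability at most $0.01+o(1)$.

The advantage exceeds $1/3$ for large $N$, which contradicts the subexponential hardness of LPN. ∎

## 6 Discussion

Statistically, a shared linear representation helps under every distribution. Our results show that, for efficient learners, a small number of features is not enough, and a further condition such as well-spread data or a feature margin is required. Some complexity assumption is needed for this conclusion, since the algorithm of Section 2.1 runs in polynomial space.

Three questions remain open.

**The size of the gap.** The exponent $c$ in Theorem 2 is small and depends on $t$. Is almost no transfer possible at all? The reduction itself is nearly lossless. Apply Lemma 4 with $n=\lfloor1/(2\eta)\rfloor$ and $r=O(\log m)$. An efficient learner with polynomial start-up cost and $\operatorname{poly}(k)\,d^{1-\zeta}$ examples per task would then distinguish, on every distribution, random labels from labels that fit a halfspace with error $d^{-1+\zeta/2}$. The best error rate we know to be tolerable in polynomial time is $O(\log d/d)$ [KL93].

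**The number of features.** In Theorem 2, $k$ grows with $t$. We do not know whether a single value of $k$ defeats all polynomial-time learners.

**A common distribution at fixed accuracy.** Setting (a) uses $\epsilon=1/(4m)$. It therefore does not exclude learners whose start-up cost grows like $1/\epsilon^2$ or faster. For constant $k$, taking $\epsilon\to0$ is unavoidable. Under one distribution, only $(1/\epsilon)^{O(k)}$ tasks can be pairwise $\epsilon$-far [Hau95], so a learner could simply store them. The case of a common distribution with fixed $\epsilon$ and growing $k$ is not settled here.
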